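# Optimistic Thompson Sampling with Local Backups for Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a variant of Optimistic Thompson Sampling (O-TS) for episodic, non-stationary Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$, rewards in $[0,1]$ and a known number $T$ of episodes. For all $S,A,H,T$, its expected regret is
$$O\left(\sqrt{ASH^3T}+ASH^2\ln^2(2H)+SH^{5/2}\ln(2H)\right).$$
No logarithm of $S$, $A$ or $T$ appears in any term. The bound has the minimax order once $T/(AS)$ exceeds a function of $H$ alone, and that function is $O(H\ln^4(2H))$ when $A\ge\sqrt H$. This sharpens the O-TS bounds of Hu et al. [2023]. It also reduces the additive term $AS^2H^3\ln^2T$ in the recent logarithm-free rate of Zamir et al. [2026]. The algorithm never plans over the whole state space: for $T\ge ASH$, its expected amortized time per round is $O\big(A+H^{3/2}\ln(e+T/(AS))\big)$. The main tool is a deviation bound that holds uniformly over all decreasing sequences of value functions.

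## 1 INTRODUCTION

In episodic reinforcement learning, an agent interacts with an unknown MDP for $T$ episodes of $H$ rounds. It has to collect reward while it learns the rewards and the transitions. With $S$ states, $A$ actions and round-dependent dynamics, every agent has worst-case regret $\Omega(\sqrt{ASH^3T})$ for $T\ge ASH$, provided $S\ge6$, $A\ge2$ and $H\gtrsim\log_AS$ [Domingues et al., 2021]. We study how closely this rate can be matched, after how many episodes, and at what computational cost.

Upper confidence bound algorithms matched it up to logarithms first [Azar et al., 2017]. Two later results are the closest to ours. Zhang et al. [2024] prove the high-probability bound $O\big(\sqrt{ASH^3T\ln^5(ASHT/\delta)}\big)$ for every $T$. Zamir et al. [2026] remove the logarithms from the leading term, with expected regret $O(\sqrt{ASH^3T}+AS^2H^3\ln^2T)$. Their leading term dominates once $T\gtrsim AS^3H^3\ln^4T$. Both algorithms repeatedly run backward induction over all states.

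Cheaper updates have come with larger additive terms. Up to logarithms, UCBMQ takes time $O(S+A)$ per round and has additive term $ASH^4$ [Ménard et al., 2021]. The model-free method of Li et al. [2021] takes time independent of $S$ and has additive term $ASH^6$.

Randomized algorithms explore by perturbing their estimates [Russo, 2019], and some reach the minimax rate up to logarithms for large $T$ [Xiong et al., 2022, Tiapkin et al., 2022]. O-TS [Chapelle and Li, 2011, May et al., 2012] raises any sample that falls below the posterior mean to that mean. Hu et al. [2023] brought this rule to MDPs. They state regret $\widetilde O(\sqrt{AS^2H^4T})$ for O-TS-MDP and $\widetilde O(\sqrt{ASH^3T})$ for O-TS-MDP$^+$, which clips at an upper confidence bound. Both take time $O(AS^2)$ per round.

Our contributions are the following.

(1) We propose O-TS-Local, which selects actions with independent Gaussian samples, clipped below at the empirical value and also clipped above. Its expected regret has a logarithm-free leading term and an additive term that is linear in $S$ and contains logarithms of $H$ only (Theorem 1). The regret is $O(\sqrt{ASH^3T})$ once $T\ge ASH\ln^4(2H)+SH^2\ln^2(2H)/A$.

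(2) O-TS-Local updates the value of the current state only. For $T\ge ASH$, its expected amortized time per round does not grow with $S$ (Theorem 2).

(3) We give a new argument for reusing transition samples with changing value functions. Zhang et al. [2024] take a union bound over histories of visit counts, which costs logarithms of $S$ and $A$. We use only the fact that the values decrease over time (Lemma 10).

Our bound does not dominate everywhere. If $A\ll\sqrt H$ and $ASH\ll T\ll SH^2/A$, the term $SH^{5/2}$ makes it worse than that of Zhang et al. [2024] when logarithms are ignored.

## 2 LEARNING PROBLEM

We use the model of Hu et al. [2023]. Episode $k$ starts from an independent state $s_1^k\sim p_0$. In round $t\in[H]$, the agent sees $s_t^k\in\mathcal S$ and plays $a_t^k\in\mathcal A$. We call $x=(s,a,t)$ a *triple*, write $x_t^k=(s_t^k,a_t^k,t)$, and let $N=ASH$.

A visit to $x$ returns an observation $(X,s')$ from a fixed law. The reward $X\in[0,1]$ has mean $\mu_x$, and the next state $s'$ has law $P_x$. For $V:\mathcal S\to\mathbb R$, let $P_xV$ and $\mathrm{Var}_x(V)$ be the mean and variance of $V(s')$. Let $m_x(V)=\mu_x+P_xV$ and $v_x(V)$ be the mean and variance of $X+V(s')$. Then
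$$v_x(V)\le2\mathrm{Var}_x(V)+\tfrac12.\tag{1}$$

Let $V_t^\pi$ be the value of policy $\pi$, let $\pi_*$ be an optimal policy, and put $V^*=V^{\pi_*}$. If the agent follows $\pi_k$ in episode $k$, its expected regret is
$$\mathcal R(T)=\sum_{k=1}^T\mathbb E\left[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\right].$$

For the analysis, each triple has its own infinite i.i.d. *stack* of observations, and its $i$-th visit reads the $i$-th entry. The stacks, the initial states and the agent's random seeds are independent. The letter $C$ denotes an absolute constant that may change from line to line.

## 3 O-TS-LOCAL

The parameters are
$$\tau=\max\{1,T/N\},\qquad\lambda=\frac1{H\sqrt\tau},\qquad\nu=\frac1{256H},\qquad\varepsilon=\frac1{\sqrt\tau}.$$

The observations of each triple are cut into consecutive *blocks* of sizes $1,2,4,\dots$. The *active* block is the most recently completed one. A block $j$ of size $n_j$ is therefore active for at most $2n_j$ visits.

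Let $\widehat P_j$ be the empirical law of the next states in block $j$, and let $\widehat{\mathrm{Var}}_j$ be the variance under this law. Let $\widehat m_j(V)$ and $\widehat v_j(V)$ be the empirical mean and variance of $X+V(s')$ over the block, both normalized by $n_j$. The sampling scale is
$$b_j(V)=\min_{0<\theta\le\nu}\left\{\theta\,\widehat v_j(V)+\frac1{n_j\sqrt{\lambda\theta}}\right\}.\tag{2}$$
The minimizer is $\theta=\min\{\nu,(2n_j\sqrt\lambda\,\widehat v_j(V))^{-2/3}\}$.

### 3.1 ALGORITHM AND REGRET

**Algorithm 1** O-TS-Local

1. Set $V_t(s)\leftarrow H-t+1$ for all $s$ and all $t\le H+1$.
2. In each round $t$ of each episode, at the current state $s$:
   - For each action $a$, let $j$ be the active block of $(s,a,t)$. Set $\widehat m_a\leftarrow\widehat m_j(V_{t+1})$ and $b_a\leftarrow b_j(V_{t+1})$. If the triple is unvisited, set $\widehat m_a\leftarrow H$ and $b_a\leftarrow0$.
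   - Independently for each $a$, draw $\widetilde Q_a\sim\mathcal N(\widehat m_a,(4b_a)^2)$ and clip it to $[\widehat m_a,\widehat m_a+4b_a]$.
   - Set $I\leftarrow\max_a(\widehat m_a+b_a)$. If $I\le V_t(s)-\varepsilon$, set $V_t(s)\leftarrow I$.
   - Play an action with the largest clipped sample and store the observation.

The lower clip is the O-TS rule, and an upper clip was used for bandits by Jin et al. [2021]. Unlike O-TS-MDP, the algorithm backs up the deterministic index $I$ and uses the samples only to choose actions. The analysis does not rely on the randomization: it also covers playing an action that attains $I$.

Several other ingredients have earlier sources.

- Decreasing values updated along the trajectory come from real-time dynamic programming [Barto et al., 1995, Efroni et al., 2019]. Update thresholds appear in Strehl et al. [2006].
- Doubling blocks, and an index that is monotone in the next value function, follow Zhang et al. [2021].
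- The scale (2) allows some underestimation, as in MOSS [Audibert and Bubeck, 2009], its variance-aware extension [Zamir et al., 2026] and quasi-optimism [Lee and Oh, 2025].

**Theorem 1.** *For all $S,A,H,T\ge1$ and every MDP of Section 2, Algorithm 1 satisfies*
$$\mathcal R(T)\le C\left(\sqrt{ASH^3T}+ASH^2\ln^2(2H)+SH^{5/2}\ln(2H)\right).$$

**Theorem 2.** *Suppose $T\ge ASH$, and count each arithmetic operation, root and Gaussian draw as one operation. Algorithm 1 can be implemented with $O(HT)$ memory and an expected total of*
$$O\left(HT\left(A+H^{3/2}\ln\left(e+\frac T{AS}\right)\right)\right)$$
*operations over its $HT$ rounds.*

**Corollary 3.** *If $T\ge ASH\ln^4(2H)+SH^2\ln^2(2H)/A$, then $\mathcal R(T)\le C\sqrt{ASH^3T}$. If $A\ge\sqrt H$, then $\mathcal R(T)\le C\sqrt{ASH^3T}\ln(2H)$ for every $T$.*

The first claim follows by comparing the terms of Theorem 1. For the second, the additive terms are $O(ASH^2\ln^2(2H))$ and the regret is at most $HT$. The smaller of these two bounds is at most their geometric mean.

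### 3.2 REGRET ANALYSIS

If $T<N$, then $\mathcal R(T)\le HT\le ASH^2$ and Theorem 1 holds. From now on, assume $T\ge N$ and set
$$R_0=\sqrt{ASH^3T},\qquad\Lambda=\ln\left(e+\frac T{AS}\right)=\ln(e+H\tau).$$
The parameters satisfy
$$R_0=NH\sqrt\tau=N/\lambda=\lambda H^2T=\varepsilon HT.\tag{3}$$

Let $V^k$ be the table at the start of episode $k$, and let $G^k=V^k-V^*$. We have $0\le V_t^k\le H-t+1$, and $G_t^k$ is pointwise non-increasing in $k$. Round $t$ uses $V_{t+1}^k$ and the blocks that were active at the start of the episode. Drawing all Gaussian seeds at that time therefore defines a deterministic policy $\pi_k$.

Define the surplus $E_t^k=V_t^k(s_t^k)-m_{x_t^k}(V_{t+1}^k)$, and put
$$\mathcal U=\mathbb E\sum_{k,t}(E_t^k)_+,\qquad\mathcal D=\mathbb E\sum_k\big(-G_1^k(s_1^k)\big)_+.$$
Both are finite. Telescoping along an episode gives $\mathbb E[(V_1^k-V_1^{\pi_k})(s_1^k)]=\mathbb E\sum_tE_t^k$. Hence
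$$\mathcal R(T)\le\mathcal U+\mathcal D.\tag{4}$$

For a block $j$ of $x=(s,a,t)$ and a function $g$ on states, let
$$e_j=8b_j(V_{t+1}^*)+\left|\widehat m_j(V_{t+1}^*)-m_x(V_{t+1}^*)\right|,$$
$$Y_j(g)=\big|(\widehat P_j-P_x)g\big|+8\nu\,\widehat{\mathrm{Var}}_j(g).$$
The symbol $\sum'$ denotes a sum over the pairs $(k,t)$ for which $x_t^k$ has an active block. Inside such a sum, $j$ is that block.

Theorem 1 rests on four lemmas, proved in Appendix A. The first bounds the cost of underestimation.

**Lemma 4.** *(Optimism).* $\mathcal D\le CR_0$.

The second accounts for the samples and the local updates.

**Lemma 5.** *(Posterior deviation).* $\mathcal U\le2NH+R_0+\mathbb E\sum'\big(e_j+Y_j(G_{t+1}^k)\big)$.

The last two treat the fixed function $V^*$ and the data-dependent functions $G^k$.

**Lemma 6.** *(Empirical deviation).* $\mathbb E\sum'e_j\le C(R_0+NH\Lambda^2)$.

**Lemma 7.** *(Sample reuse).*
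$$\mathbb E\sum\nolimits'Y_j(G_{t+1}^k)\le\tfrac12\mathcal U+\mathcal D+C\left(NH\Lambda^2+SH^{5/2}\ln(e+T/S)\right).$$

*Proof of Theorem 1.* Insert Lemmas 4, 6 and 7 into Lemma 5, and move $\mathcal U/2$ to the left. This gives
$$\mathcal U\le C\left(R_0+NH\Lambda^2+SH^{5/2}\ln(e+AH\tau)\right).$$
Since $\ln^2\tau\le C\sqrt\tau$, we have $NH\Lambda^2\le C(R_0+NH\ln^2(2H))$. For the last term, use
$$\ln\tau\le\ln H+2\sqrt{\tau/H},\qquad\ln A\le\tfrac12\ln H+A/\sqrt H.$$
These bound it by $C(SH^{5/2}\ln(2H)+R_0+NH)$. Thus
$$\mathcal U\le C\left(R_0+NH\ln^2(2H)+SH^{5/2}\ln(2H)\right).\tag{5}$$
Equation (4) and Lemma 4 finish the proof. □

Theorem 2 is proved in Appendix B. There we show that the work of passing value changes to predecessor triples is controlled by the same quantity $\mathcal U$.

## 4 STOCHASTIC BANDITS

A stochastic bandit is the case $S=H=1$. Algorithm 1 then reduces to O-TS with the scale (2) and an upper clip, and Corollary 3 gives regret $O(\sqrt{AT})$ for every $T$. The problem-independent bounds of Hu et al. [2023] are $O(\sqrt{AT\ln A})$ for O-TS and $O(\sqrt{AT\ln T})$ for O-TS-Bandit$^+$. The order $\sqrt{AT}$ was already attained by MOSS [Audibert and Bubeck, 2009] and MOTS [Jin et al., 2021]. We make no problem-dependent claim.

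## 5 CONCLUSION AND FUTURE WORK

O-TS-Local attains the minimax order of expected regret once $T/(AS)$ exceeds a function of the horizon alone. For $T\ge ASH$, its expected amortized time per round does not grow with the number of states.

Three questions remain. The first is whether the term $SH^{5/2}\ln(2H)$ can be removed without introducing $\ln S$. The second is whether the remaining logarithms of $H$ are necessary. The third is whether the same bound holds when the samples themselves are backed up, as in O-TS-MDP. The values then stop being monotone, and Lemma 10 no longer applies.

## A PROOFS OF THE LEMMAS

We use the standard inequalities of Hoeffding, Chernoff, Bennett and Rosenthal [Boucheron et al., 2013].

### A.1 A TOTAL VARIANCE BOUND

The following form of the law of total variance is standard.

**Lemma 8.** *Fix a policy and functions $W_t:\mathcal S\to[-H,H]$ with $W_{H+1}=0$. Along a trajectory, let $d_t=W_t(s_t)-P_{x_t}W_{t+1}$, and put $K=\mathbb E\sum_t|d_t|$. Then*
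$$K=2\,\mathbb E\sum_t(d_t)_+-\mathbb EW_1(s_1),$$
$$\mathbb E\sum_tP_{x_t}|W_{t+1}|\le HK,\qquad\mathbb E\sum_t\mathrm{Var}_{x_t}(W_{t+1})\le2HK.$$

*Proof.* The identity follows from $|d|=2d_+-d$ and $\mathbb E\sum_td_t=\mathbb EW_1(s_1)$. Iterating $|W_t(s_t)|\le|d_t|+P_{x_t}|W_{t+1}|$ gives $\mathbb E|W_t(s_t)|\le K$ for each $t$, which proves the first inequality. For the second, shifting the index in the second moments gives
$$\mathbb E\sum_t\mathrm{Var}_{x_t}(W_{t+1})\le\mathbb E\sum_t\left[W_t(s_t)^2-(P_{x_t}W_{t+1})^2\right]\le2HK.\qquad\square$$

### A.2 PROOF OF LEMMA 4

Write $F_j=\widehat m_j+b_j$ and $B=(\lambda\nu)^{-1/2}=16H\tau^{1/4}$. By (2) and the inequality $p+q\ge p^{1/3}q^{2/3}$,
$$b_j(V)\ge\max\left\{\frac B{n_j},\ \left(\frac{\widehat v_j(V)}{\lambda n_j^2}\right)^{1/3}\right\}.\tag{6}$$

**Lemma 9.** *Fix a triple $x$ and a function $V:\mathcal S\to[0,H-1]$. Summing over all blocks in the stack of $x$,*
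$$\sum_j\mathbb E\big(m_x(V)-F_j(V)\big)_+\le C\lambda\,v_x(V).$$

*Proof.* Write $m=m_x(V)$ and $v=v_x(V)$. The case $v=0$ is trivial. Consider one block, of size $n$, with targets $y_i=X_i+V(s_i')\in[0,H]$. Put
$$D=|\widehat m-m|,\qquad r=nv/H^2,\qquad w=n\lambda^2v\le r.$$
Its contribution is at most $\mathbb E(D-b)_+$. Both $r$ and $w$ double from one block to the next, and $\sqrt{v/n}=\lambda vw^{-1/2}$.

*Blocks with $w\ge1$.* Here $\mathbb ED\le\lambda vw^{-1/2}$. These bounds sum to at most $C\lambda v$.

*Blocks with $w<1\le r$.* Rosenthal's inequality gives $\mathbb E(nD)^6\le C((nv)^3+nvH^4)$, so $\mathbb ED^6\le C(v/n)^3$.

On the event $\{\widehat v\ge v/4\}$, inequality (6) gives $b\ge4^{-1/3}\lambda vw^{-2/3}$. Since $(D-b)_+\le D^6/b^5$, this event contributes at most $C\lambda vw^{1/3}$.

If $\widehat v<v/4$, then $\frac1n\sum_i(y_i-m)^2<v/2$ or $D^2>v/4$. By the Chernoff and Hoeffding bounds, this has probability at most $3e^{-r/8}$. Use $(D-b)_+\le D^3n^2/B^2$ and the Cauchy–Schwarz inequality. This event then contributes at most
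$$C(v/n)^{3/2}e^{-r/16}n^2\lambda\nu\le C\lambda v\sqrt r\,e^{-r/16}.$$
Each of the two contributions sums to at most $C\lambda v$ over these blocks.

*Blocks with $r<1$.* For $y\ge B\ge16H$, Bennett's inequality gives
$$\mathbb P(nD>y)\le2(erH/y)^{y/H}\le2r^2e^{-y/H}.$$
Integrating, and using $e^{-B/H}\le H^2/B^2\le\lambda H$, we obtain
$$\mathbb E(D-B/n)_+\le2r\frac vHe^{-B/H}\le2r\lambda v.$$
These bounds sum to at most $4\lambda v$. □

The map $F_j$ is non-decreasing on $[0,H-1]^{\mathcal S}$. Indeed, for fixed $\theta\le\nu$, the derivative of $\widehat m+\theta\widehat v$ in the target $y_i$ is $(1+2\theta(y_i-\widehat m))/n\ge0$. Taking a minimum over $\theta$ preserves monotonicity.

Define a lower envelope by $\underline V_{H+1}=0$ and
$$\underline V_t(s)=\min\left\{m_x(\underline V_{t+1}),\ \inf_jF_j(\underline V_{t+1})\right\},\qquad x=(s,\pi_*(s,t),t).$$
The infimum is over all blocks in the stack of $x$, whether or not the agent reads them. We have $0\le\underline V\le V^*$.

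The table always satisfies $V\ge\underline V$. This is true initially. An update at $(s,t)$ requires every action there to have an active block, since otherwise $I\ge H$. If $j$ is the active block of the optimal action, the new value satisfies
$$I\ge F_j(V_{t+1})\ge F_j(\underline V_{t+1})\ge\underline V_t(s).$$

Let $d_x^*$ be the probability that $\pi_*$ visits $x$ when started from $p_0$. Telescoping along $\pi_*$ gives
$$p_0^\top(V_1^*-\underline V_1)=\sum_{x=(s,a,t)}d_x^*\left[m_x(\underline V_{t+1})-\underline V_t(s)\right].$$
The function $\underline V_{t+1}$ depends only on the stacks of rounds after $t$. We may therefore condition on it and apply Lemma 9:
$$\mathbb E\,p_0^\top(V_1^*-\underline V_1)\le C\lambda\,\mathbb E\sum_xd_x^*\,v_x(\underline V_{t+1}).$$

Now fix the stacks and apply Lemma 8 to $W=\underline V$ along an independent trajectory of $\pi_*$. We have $d_t\le1$ and $W_1\ge0$, so $K\le2H$. By (1), the last sum is at most $9H^2$. The initial states are independent of the stacks, so $\mathcal D\le C\lambda H^2T=CR_0$. □

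### A.3 PROOF OF LEMMA 5

Fix a round $(k,t)$, and condition on everything before its Gaussian draws. A standard Gaussian $Z$ clipped to $[0,1]$ has mean
$$\int_0^1\mathbb P(Z>y)\,dy\ge\mathbb P(Z>\tfrac12)>\tfrac14,$$
where the first inequality is by convexity. The clipped sample of each action $a'$ thus has mean at least $\widehat m_{a'}+b_{a'}$, so the largest clipped sample has mean at least $I$.

If $a$ is the action played, the largest clipped sample is at most $\widehat m_a+4b_a$. Therefore
$$I-\widehat m_a-b_a\ge0,\qquad\mathbb E[I-\widehat m_a-b_a]\le3\,\mathbb Eb_a.$$

Let $\delta_t^k=(V_t^k-V_t^{k+1})(s_t^k)\ge0$. Whether or not an update occurs, $V_t^k(s_t^k)\le I+\varepsilon+\delta_t^k$. Hence
$$\mathbb E(E_t^k)_+\le\mathbb E\left[\delta_t^k+\varepsilon+4b_a+\big|\widehat m_a-m_{x_t^k}(V_{t+1}^k)\big|\right].\tag{7}$$

The terms $\delta_t^k$ sum to at most $SH^2\le NH$, and the terms $\varepsilon$ sum to $R_0$. On first visits, the last two terms of (7) sum to at most $NH$.

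On any other visit, write $V_{t+1}^k=V_{t+1}^*+G$. Then $\widehat v_j(V_{t+1}^k)\le2\widehat v_j(V_{t+1}^*)+2\widehat{\mathrm{Var}}_j(G)$, and (2) gives
$$b_j(V_{t+1}^k)\le2b_j(V_{t+1}^*)+2\nu\,\widehat{\mathrm{Var}}_j(G).$$
With the triangle inequality, the last two terms of (7) are at most $e_j+Y_j(G)$. □

### A.4 PROOF OF LEMMA 6

For $x=(s,a,t)$, let $\sigma_x^2=v_x(V_{t+1}^*)$, and let $O_x$ be the total number of visits to $x$.

Consider a block $j$ of $x$ of size $n$.  We have $\mathbb E\widehat v_j(V_{t+1}^*)\le\sigma_x^2$. Choosing $\theta=\min\{\nu,(n\sqrt\lambda\sigma_x^2)^{-2/3}\}$ in (2) gives
$$n\,\mathbb Ee_j\le C\left[\sigma_x\sqrt n+(n\sigma_x^2/\lambda)^{1/3}+B\right].$$

This block begins with entry $n$ of the stack. It can become active only if $O_x\ge n$. That event is decided before entry $n$ is read, so it is independent of the block. The block is active for at most $2n$ visits. Summing over the powers of two $n\le O_x$, and then using the weighted AM–GM inequality,
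$$\begin{aligned}\mathbb E\sum\nolimits'e_j&\le C\,\mathbb E\sum_x\left[\sigma_x\sqrt{O_x}+(O_x\sigma_x^2/\lambda)^{1/3}+B\ln(e+O_x)\right]\\&\le C\,\mathbb E\sum_x\left[\lambda O_x\sigma_x^2+1/\lambda+B\ln(e+O_x)\right].\end{aligned}$$

For $W=V^*$ and any policy, Lemma 8 has $d_t\ge0$, so $K\le H$. With (1), this gives $\mathbb E\sum_xO_x\sigma_x^2\le5H^2T$. By concavity, $\sum_x\ln(e+O_x)\le N\Lambda$. Finally,
$$NB\Lambda=16NH\tau^{1/4}\Lambda\le8NH(\sqrt\tau+\Lambda^2).$$
The lemma now follows from (3). □

### A.5 A DEVIATION BOUND FOR CHAINS

Let $\Gamma=\{\pm i^2:i=0,1,\dots,\lceil\sqrt H\rceil\}$. Then $|\Gamma|\le5\sqrt H$ and $\Gamma\subset[-2H,2H]$.

Fix a round $t$. Call a set $J$ of blocks from the stacks of round $t$ *admissible* if $\sum_{j\in J}n_j\le T$. Let $o_x$ be the total size of the blocks of $x$ in $J$. The binary expansions of the numbers $o_x$ determine $J$. Hence the number of admissible sets is at most
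$$\binom{T+AS}{AS}\le e^{CAS\Lambda}.\tag{8}$$

A family of functions $g_j:\mathcal S\to\Gamma$, $j\in J$, is a *chain* if, of any two members, one is pointwise at least the other. For a block $j$ of $x$, put
$$\Phi_j(g)=n_j\left[Y_j(g)-20\nu\,\mathrm{Var}_x(g)\right].$$
Let $Z_t$ be the maximum of $\sum_{j\in J}\Phi_j(g_j)$ over all admissible sets and all chains. The empty set is admissible, so $Z_t\ge0$.

**Lemma 10.** $\mathbb EZ_t\le CH\left(AS\Lambda^2+S\sqrt H\ln(e+T/S)\right)$.

The proof uses ghost samples [Vapnik and Chervonenkis, 1971] with a quadratic offset [Liang et al., 2015]. It also uses a classical bound on the number of acyclic orientations of a graph (see Kahale and Schulman [1996]), whose short proof we include.

*Proof.* **Symmetrization.** Each observation in a block of $x$ has a next state $z_1$. Attach to it three further independent states $z_2,z_3,z_4\sim P_x$. For a sign $\iota\in\{-1,1\}$, define
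$$\psi(\iota,g;z)=\iota\big(g(z_1)-g(z_2)\big)+8\nu\big(g(z_1)-g(z_2)\big)^2-10\nu\big(g(z_3)-g(z_4)\big)^2.$$
Sum $\psi$ over block $j$ and average over the added states. The result is at least
$$n_j\left[\iota(\widehat P_j-P_x)g+8\nu\,\widehat{\mathrm{Var}}_j(g)-20\nu\,\mathrm{Var}_x(g)\right].$$
By Jensen's inequality,
$$\mathbb EZ_t\le\mathbb E\max_{J,(g_j),(\iota_j)}\ \sum_{j\in J}\sum_{z\in j}\psi(\iota_j,g_j;z).\tag{9}$$

Permute the four entries of each quadruple uniformly and independently. This leaves their joint law unchanged. From here on, condition on the unpermuted quadruples.

**One fixed choice.** Fix $g$, $\iota$ and one quadruple. Put $\alpha=\nu^2(g(z_1)-g(z_2))^2$ and $\alpha'=\nu^2(g(z_3)-g(z_4))^2$. They have the same law under the permutation, and both are at most $1/4096$. Averaging over the exchange of $z_1$ and $z_2$ gives
$$\begin{aligned}\mathbb Ee^{\nu\psi}&=\mathbb E\left[\cosh(\sqrt\alpha)\,e^{8\alpha-10\alpha'}\right]\le\mathbb Ee^{9\alpha-10\alpha'}\\&\le1+\mathbb E\left[9\alpha-10\alpha'+81\alpha^2+100\alpha'^2\right]=1+\mathbb E\left[181\alpha^2-\alpha\right]\le1.\end{aligned}$$
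The second line uses $e^y\le1+y+y^2$ for $|y|\le1$. By independence, every fixed sum $\Sigma$ in (9) satisfies $\mathbb Ee^{\nu\Sigma}\le1$. If there are at most $M$ distinct sums, their expected maximum is at most $\nu^{-1}\ln M$.

**Counting the choices.** Fix $J$. A sum depends on $g_j$ only through its values on the states that occur in the quadruples of $j$.

Form a bipartite graph with vertex classes $J$ and $\mathcal S\times\Gamma$. Join $j$ to $(s,\gamma)$ when $s$ occurs in a quadruple of $j$. This graph does not depend on the permutations. Given a chain, direct each edge away from $j$ if $g_j(s)\ge\gamma$, and toward $j$ otherwise. The orientation determines all the values on which the sum depends.

The orientation is acyclic. A path $j\to(s,\gamma)\to j'$ implies $g_j(s)>g_{j'}(s)$. In a chain, this forces $g_j\ge g_{j'}$ pointwise with $g_j\ne g_{j'}$, and such strict decreases cannot form a cycle.

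An acyclic orientation is determined by its out-degrees. To see this, suppose two acyclic orientations have the same out-degrees. Take the edges on which they differ, directed as in the first. Among these edges, every vertex has equal in-degree and out-degree. They would contain a directed cycle if there were any of them, so there are none.

The number of acyclic orientations is therefore at most the product of $1+\deg$ over all vertices. For each $\gamma$, we have $\sum_s\deg(s,\gamma)\le4T$. By the AM–GM inequality, the class $\mathcal S\times\Gamma$ contributes at most
$$(1+4T/S)^{S|\Gamma|}.$$
Also $\deg j\le4n_j|\Gamma|$. Including the signs, the class $J$ contributes at most $\prod_{j\in J}10n_j|\Gamma|$.

A triple $x$ has at most $C\ln(e+o_x)$ blocks in $J$, each of size at most $o_x$. The logarithm of the last product is thus at most
$$C\sum_x\left[\ln^2(e+o_x)+\ln|\Gamma|\,\ln(e+o_x)\right]\le CAS\Lambda^2.$$
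Here we used the concavity of $\ln(e+y)$ and $\ln^2(e+y)$, together with $\sum_xo_x\le T$ and $\ln|\Gamma|\le C\Lambda$.

Including the count (8) of admissible sets, $\ln M\le C(AS\Lambda^2+S\sqrt H\ln(e+T/S))$. Since $\nu^{-1}=256H$, the lemma follows. □

### A.6 PROOF OF LEMMA 7

We first round to the grid $\Gamma$ without bias. Suppose $y\in[-H,H]$ lies between consecutive grid points $\gamma<\gamma'$. For $u\in(0,1)$, set $\rho_u(y)=\gamma'$ if $y>\gamma+u(\gamma'-\gamma)$, and set $\rho_u(y)=\gamma$ otherwise. Each $\rho_u$ is non-decreasing, and
$$\int_0^1\rho_u(y)\,du=y,\qquad\int_0^1(\rho_u(y)-y)^2\,du=(y-\gamma)(\gamma'-y)\le|y|.\tag{10}$$
For $y>0$, the last inequality holds because
$$\frac{(y-\gamma)(\gamma'-y)}y=\gamma+\gamma'-y-\frac{\gamma\gamma'}y\le(\sqrt{\gamma'}-\sqrt\gamma)^2=1.$$
The case $y<0$ is symmetric, and $y=0$ is a grid point.

For $G:\mathcal S\to[-H,H]$, apply $\rho_u$ at every state with the same $u$. By (10),
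$$\int_0^1\mathrm{Var}_x(\rho_uG)\,du\le\int_0^1P_x(\rho_uG-P_xG)^2\,du\le\mathrm{Var}_x(G)+P_x|G|.$$
The map $Y_j$ is convex, so Jensen's inequality gives
$$Y_j(G)\le\frac1{n_j}\int_0^1\Phi_j(\rho_uG)\,du+20\nu\left(\mathrm{Var}_x(G)+P_x|G|\right).\tag{11}$$

We sum (11) over the visits. For the first term, fix $t$ and $u$. The functions $\rho_uG_{t+1}^k$ are pointwise non-increasing in $k$, so any selection of them is a chain. The completed blocks of round $t$ form an admissible set.

For each completed block, choose the $k$ that maximizes $\Phi_j(\rho_uG_{t+1}^k)$, and discard the block if that maximum is negative. The remaining maxima sum to at most $Z_t$. Each block is active for at most $2n_j$ visits. Hence the first terms of (11) sum to at most $2\sum_tZ_t$.

For the second term, use $V_t^*(s)\ge m_{(s,a,t)}(V_{t+1}^*)$. It gives
$$G_t^k(s_t^k)-P_{x_t^k}G_{t+1}^k\le E_t^k.$$
Apply Lemma 8 to $W=G^k$, conditionally on the past and on $\pi_k$. The expectations of the resulting quantities $K$ sum over the episodes to at most $2\mathcal U+\mathcal D$. The second terms of (11) therefore have expected sum at most
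$$20\nu\cdot3H\,(2\mathcal U+\mathcal D)=\tfrac{60}{256}(2\mathcal U+\mathcal D)\le\tfrac12\mathcal U+\mathcal D.$$
Applying Lemma 10 to each of the $H$ rounds completes the proof. □

## B PROOF OF THEOREM 2

**Implementation.** For every active block, maintain the sum and the sum of squares of its targets $X+V_{t+1}(s')$. Computing the indices and samples then takes $O(A)$ operations per round. Initializing the sums of a newly completed block takes amortized constant time per observation.

For every pair $(s,t)$, keep a list of the observations of round $t-1$ whose next state is $s$. When $V_t(s)$ changes, go through this list and correct the affected sums. This is the small-backup idea of van Seijen and Sutton [2013]. The memory is $O(N+HT)=O(HT)$.

It remains to bound the total number $\mathcal W$ of list entries processed. Let $\bar V=V^{T+1}$ be the final table, and define
$$\Xi_t=\sum_{k=1}^T(V_t^k-\bar V_t)(s_t^k),\qquad\Xi_{H+1}=0.$$
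Every update lowers a value by at least $\varepsilon$. The entry created on arrival at $(s_t^k,t)$ is thus processed at most $(V_t^k-\bar V_t)(s_t^k)/\varepsilon$ times. Hence
$$\mathcal W\le\varepsilon^{-1}\sum_t\Xi_t.\tag{12}$$

**A recursion for $\Xi_t$.** Fix $t$. A state contributes to $\Xi_t$ only if it is updated, and only in episodes up to its last update $k_s$. In episode $k_s$, every triple $x=(s,a,t)$ has an active block $j(x)$, and
$$\bar V_t(s)\ge\widehat m_{j(x)}(V_{t+1}^{k_s})\ge\widehat m_{j(x)}(\bar V_{t+1}).$$
For a visit to $x$ in an episode $k\le k_s$, it follows that
$$(V_t^k-\bar V_t)(s)\le(E_t^k)_++P_x(V_{t+1}^k-\bar V_{t+1})+\left(m_x(\bar V_{t+1})-\widehat m_{j(x)}(\bar V_{t+1})\right)_+.$$
There are fewer than $4n_{j(x)}$ such visits. The first two terms on the right are nonnegative on every visit. Therefore
$$\Xi_t\le\sum_k(E_t^k)_++\sum_kP_{x_t^k}(V_{t+1}^k-\bar V_{t+1})+4L_t,\tag{13}$$
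where
$$L_t=\max_{J,V}\sum_{j\in J}n_j\big(m_{x(j)}(V)-\widehat m_j(V)\big).$$
Here $J$ ranges over the admissible sets, $V$ ranges over $[0,H-1]^{\mathcal S}$, and $x(j)$ is the triple of block $j$.

The sum defining $L_t$ is affine in $V$, so only the $2^S$ vertices of the cube matter. For fixed $J$ and $V$, it is a sum of at most $T$ independent centered variables, each with range at most $H$. Hoeffding's lemma and (8) give
$$\mathbb EL_t\le CH\sqrt{AST\Lambda}.$$

For the middle term of (13), let $\zeta=\sum_k(\mathbf 1_{s_{t+1}^k}-P_{x_t^k})\in\mathbb R^{\mathcal S}$. Its increments are martingale differences, so $\mathbb E\|\zeta\|_2^2\le T$ and $\mathbb E\|\zeta\|_1\le\sqrt{ST}$. Since $V^k$ is determined before episode $k$,
$$\mathbb E\sum_kP_{x_t^k}(V_{t+1}^k-\bar V_{t+1})=\mathbb E\Xi_{t+1}+\mathbb E\langle\zeta,\bar V_{t+1}\rangle\le\mathbb E\Xi_{t+1}+H\sqrt{ST}.$$

**Conclusion.** Unroll (13) and apply (5), using $NH\le R_0$ and $\ln(2H)\le C\min\{\Lambda,\sqrt H\}$. For every $t$, this gives
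$$\mathbb E\Xi_t\le\mathcal U+CH^2\sqrt{AST\Lambda}\le C\sqrt H\,\Lambda R_0.$$
By (12) and (3),
$$\mathbb E\mathcal W\le C\varepsilon^{-1}H^{3/2}\Lambda R_0=C\,HT\cdot H^{3/2}\Lambda.$$
Adding the $O(AHT)$ operations for the indices and samples proves the theorem. □
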